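# A characterization of extended conic functions by n-step termination of limited memory conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

*Summary.* We consider real analytic, strongly pseudoconvex functions of $n$ variables with compact level sets. The methods considered store $m$ vectors and minimize exactly over these vectors and the current preconditioned gradient. Let $n\ge 2m+2$. We prove that some such method terminates in $n$ steps, for a nonempty open set of starting points and preconditioners, if and only if the function depends on one quadratic function and $\lfloor (m-1)/2\rfloor$ linear functions, after a collinear scaling when $m$ is even. The cases $m=1,2,3$ give the known extended quadratic, conic and extended conic models. On the same functions, and on no others, exact minimization over the last $m$ steps and $m+1$ gradients terminates in $n$ steps for almost all starting points and preconditioners.

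*Keywords:* Unconstrained optimization, conjugate gradient methods, conic functions, finite termination, limited memory.

*AMS classification:* 65K10, 90C30.

## 1. INTRODUCTION

The conjugate gradient method of Hestenes and Stiefel [10] and Fletcher and Reeves [5] carries one vector from step to step and minimizes a strictly convex quadratic function $q$ in at most $n$ steps. Many authors have looked for larger classes of functions with a similar property. Fried [6], Boland et al. [1] and Sloboda [17] treated functions $\varphi(q)$. Davidon [3] proposed the conic functions $q/l^2$, with $l$ linear, and Gourgeon and Nocedal [8] and Lukšan [13] gave conjugate gradient methods for them. In the last section of [13], Lukšan passed to functions $\varphi(q,l)$, which he studied further in [14]. All these results are sufficient conditions. They do not say whether essentially different models exist, such as models with two quadratic functions, or how much storage a given model requires.

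We answer both questions for analytic, strongly pseudoconvex functions with compact level sets, and for methods with perfect subspace searches. Suppose that a method stores $m$ vectors, where $n\ge2m+2$, and terminates in $n$ steps for a nonempty open set of starting points and preconditioners. Then the function has the form in row $m$ of Table 1. The method may choose its vectors with full knowledge of the function, and its intermediate iterates are not assumed to be optimal. Conversely, $m$ vectors suffice for every function in that row. Moreover, one fixed algorithm with $2m$ vectors, which knows nothing about the model, terminates in $n$ steps on exactly these functions for almost all starting points and preconditioners. These statements form Theorem 6.2.

**Table 1**

| $m$ | model | studied in |
|---|---|---|
| 1 | $\varphi(q)$ | [1], [6], [17] |
| 2 | $\varphi(q/l_0^2)$ | [3], [8], [13] for $\varphi(t)=t$ |
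| 3 | $\varphi(q,l_1)$ | [13], [14] |
| $2r+1$ | $\varphi(q,l_1,\dots,l_r)$ | |
| $2r+2$ | $\varphi(q/l_0^2,\,l_1/l_0,\dots,l_r/l_0)$ | |

The closest converse results known to us concern linear problems. Faber and Manteuffel [4] characterized the matrices for which optimal Krylov iterates obey a short recurrence. Kolda et al. [11] gave conditions for quadratic termination of limited memory quasi-Newton methods. Measuring memory by ranks of off-diagonal blocks, as we do, is a standard device of realization theory, applied to gradient methods in [18]. Subspace searches go back to Miele and Cantrell [15] and Cragg and Levy [2]; see also [12], [16], [19]. Our rigidity argument is related to the hyperplane restriction theorems of Green [9] and of Gao and Ng [7].

Section 2 defines the functions and the methods. Sections 3 and 4 prove termination for a known and an unknown model, respectively. Section 5 contains the rigidity argument, and Section 6 the converse. Section 7 shows that, for generating optimal iterates, even nonlinear recurrences with $O(n)$ storage lead to no other models.

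## 2. EXTENDED CONIC FUNCTIONS AND SUBSPACE METHODS

Let $X\subset R^n$, $n\ge2$, be a nonempty open convex set. A function $F:X\to R$ with gradient $g$ is called *admissible* if it is real analytic, the set $\{y\in X:F(y)\le F(x)\}$ is compact for every $x\in X$, and

$$v^T\nabla^2F(x)v>0\quad\text{whenever } v\ne0,\ v^Tg(x)=0. \tag{2.1}$$

Any analytic function is admissible on a small level set around a local minimizer with a positive definite Hessian matrix. From now on $F$ is admissible.

A *flat* is an affine subspace which meets $X$. By (2.1), each stationary point of $F$ on a line is a strict local minimizer, so there is only one. Hence $F$ has exactly one stationary point $x(A)$ on any flat $A$. It is the minimizer on $A$, and it depends analytically on $A$ by the implicit function theorem. We put the origin at the minimizer of $F$ and write $G=\nabla^2F(0)$. Then $G$ is positive definite, and $g(x)^Tx>0$ for $x\ne0$.

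We write $F\in\mathcal C_m$, and call $F$ *extended conic of order* $m$, if it has the form in row $m$ of Table 1. Here $q$ is a polynomial of degree at most two, the $l_i$ are affine, $l_0>0$ on $X$, and $\varphi$ is any function. Clearly $\mathcal C_m\subset\mathcal C_{m+1}$.

Let $l_0(x)=1+c^Tx$ be positive on $X$. The collinear scaling $w=x/l_0(x)$ has the inverse $x=w/(1-c^Tw)$ and maps segments onto segments. The function $\bar F(w)=F(x)$ is therefore admissible. It has the Hessian matrix $G$ at its minimizer $0$, and its gradient satisfies

$$\bar g(w)^Tv=l_0(x)\,g(x)^T\big(v+(c^Tv)x\big). \tag{2.2}$$

Substitution shows that $F\in\mathcal C_{2r+2}$ if and only if $\bar F\in\mathcal C_{2r+1}$ for some such scaling.

**Lemma 2.1.** *Let $N$ be a subspace of dimension $n-r\ge2$, let $P$ be the orthogonal projector onto $N$, and let the columns of $C$ be a basis of $N^\perp$. The following conditions are equivalent.*

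(a) *$F=\varphi(q,C^Tx)$ for some $\varphi$ and $q$.*

(b) *There is an affine map $a:R^n\to N$, $a\not\equiv0$, such that $Pg(x)$ and $a(x)$ are linearly dependent for every $x\in X$.*

(c) *$Pg(x)=\sigma(x)PGx$, where $\sigma$ is positive and analytic and $\sigma(0)=1$.*

Proof. Assume (a) and put $a=P\nabla q$. Then $a\not\equiv0$, since $F$ is not constant on $N\cap X$. If $a(x)\neq0$, then $F$ is constant on the level surface of $q$ through $x$ in $x+N$, so $Pg(x)$ is a multiple of $a(x)$.

Assume (b). The derivative of $Pg$ at $0$ has rank at least two. Hence, in a basis of $N$, two components $a_1,a_2$ of $a$ are linearly independent functions. The corresponding components of $Pg$ satisfy $f_1a_2=f_2a_1$, so $f_1$ vanishes wherever $a_1$ does. Thus $\sigma=f_1/a_1$ is analytic and $Pg=\sigma a$. If $\sigma(x)=0$, then $x$ is stationary on $x+N$ and the Hessian matrix restricted to $N$ has rank at most one, contrary to (2.1). So we may scale $a$ to have $\sigma(0)=1$ and $\sigma>0$. Then $a(0)=0$, and differentiation at $0$ gives $a(x)=PGx$.

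Assume (c) and put $q=x^TGx/2$. The set $E=\{y\in x+N:q(y)=q(x)\}$ is a point or a connected ellipsoid. Its subset $\{y\in E\cap X:F(y)=F(x)\}$ is compact, and it is open in $E$ by (c). Hence it equals $E$, which gives (a). □

The *data* of a method are a point $x_0\in X$ and a symmetric positive definite preconditioner $H$. We write $g_i=g(x_i)$, $d_i=Hg_i$ and $s_i=x_{i+1}-x_i$. A *subspace method* is an iteration

$$x_{i+1}=x\big(x_i+M_i+\operatorname{span}\{d_i\}\big),\qquad M_0=\{0\},\qquad M_{i+1}\subset M_i+\operatorname{span}\{d_i\}. \tag{2.3}$$

The subspace $M_{i+1}$ may be any function of $F,x_0,d_0,\dots,d_i$. The method has *memory* $m$ if $\dim M_i\le m$ always. Using $H=TT^T$ amounts to using the unit matrix on the function $F(x_0+T\xi)$, so varying $H$ amounts to changing the variables.

Put $D_i=\operatorname{span}\{d_0,\dots,d_{i-1}\}$ and $A_i=x_0+D_i$. Then $x_i\in A_i$, $M_i\subset D_i$ and $g_i\perp M_i$. Also $F(x_{i+1})<F(x_i)$ unless $x_i=0$, in which case all later iterates are $0$. The iterates are *optimal* if $g_i\perp D_i$, that is $x_i=x(A_i)$, for all $i$. Optimal iterates are determined by the data and satisfy

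$$g_i^Td_j=0\quad\text{for } i\ne j. \tag{2.4}$$

In particular, $x_n=0$ for optimal iterates.

A *flag* is a sequence of flats $A_0\subset\dots\subset A_t$ with $\dim A_i=i$. It is *complete* if $t=n$. For any flag we again write $x_i=x(A_i)$, $g_i=g(x_i)$ and $s_i=x_{i+1}-x_i$. Complete flags form a connected analytic manifold. We often use the fact that a matrix depending analytically on a point of a connected manifold has its maximal rank outside a closed null set.

**Lemma 2.2.** *For almost all data, the flats $A_i$ of the optimal iterates form a complete flag. The data for which this flag lies in a given null set form a null set.*

Proof. Let $\mathcal O_t$ be the open set of data whose optimal iterates $x_0,\dots,x_{t-1}$ are nonzero. On $\mathcal O_t$ the flats $A_0,\dots,A_t$ form a flag which depends analytically on the data. We show that this map is a submersion by constructing a smooth local section through any point.

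Let $\Gamma=[g_0,\dots,g_{t-1}]$ and $\Delta=\Gamma^TH\Gamma$, a positive diagonal matrix. For a nearby flag, with direction spaces $D_i'$ and gradients $\Gamma'$, there is a unique matrix $S$ with columns in $D_t'$ such that $\Gamma'^TS=\Delta$. Its first $i$ columns span $D_i'$, since $D_i'$ is the subspace of $D_t'$ orthogonal to $g_i',\dots,g_{t-1}'$. The block BFGS update

$$H'=(I-S\Delta^{-1}\Gamma'^T)\,H\,(I-\Gamma'\Delta^{-1}S^T)+S\Delta^{-1}S^T$$

satisfies $H'\Gamma'=S$ and equals $H$ at the original flag. So the data $(x_0',H')$ generate the nearby flag.

Preimages of null sets under submersions are null. For $t<n$, the flags with $0\in A_t$ form a null set, so $\mathcal O_t\setminus\mathcal O_{t+1}$ is null. Both assertions follow. □

## 3. THE METHOD FOR A KNOWN MODEL

**Lemma 3.1.** *Let $F\in\mathcal C_m$ with $m<n$. Then there are maps $\psi,\chi:X\to R^m$ such that*

$$g(x)^Ty=\psi(x)^T\chi(y)\quad\text{whenever } g(y)^T(x-y)=0. \tag{3.1}$$

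Proof. It suffices to obtain $g(x)^T(y-x)=\psi(x)^T\chi(y)+\kappa(x)$ for these pairs. Indeed, $y=0$ is allowed for every $x$, so we may subtract that case and replace $\chi$ by $\chi-\chi(0)$.

Let $m=2r+1$. Lemma 2.1 gives $g=\sigma(Gx+C\tau)$ with $\tau:X\to R^r$. Put $l=C^Tx$ and $\mu=x^TGx+\tau^Tl$. Adding the vanishing term $g(y)^T(y-x)/\sigma(y)$, we obtain

$$\begin{aligned}\frac{g(x)^T(y-x)}{\sigma(x)}&=(x+y)^TG(y-x)+(\tau(x)+\tau(y))^T(l(y)-l(x))\\&=\mu(y)+\tau(x)^Tl(y)-l(x)^T\tau(y)-\mu(x).\end{aligned}\tag{3.2}$$

So we take $\psi=\sigma\,(1,\tau,l)$ and $\chi=(\mu,l,-\tau)$.

Let $m=2r+2$. By (2.2),

$$g(x)^T(y-x)=\frac{l_0(y)}{l_0(x)}\,\bar g(w(x))^T(w(y)-w(x)).$$

The same formula with $x$ and $y$ interchanged shows that (3.2) applies to $\bar F$ at $w(x),w(y)$. So we take $\psi=\sigma\,(1,\tau,l,\mu)/l_0$ and $\chi=l_0\,(\mu,l,-\tau,-1)$, where $\sigma,\tau,l,\mu$ belong to $\bar F$. □

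**Algorithm 3.1.**

Step 1: Choose $x:=x_0$ and $H$. Let $Z$ be the zero $n\times m$ matrix.

Step 2: Compute $g:=g(x)$. Stop if $g=0$.

Step 3: Set $d:=Hg$ and $Z:=Z+d\,\psi(x)^T/(g^Td)$.

Step 4: Replace $x$ by the minimizer of $F$ on $x+\operatorname{range}Z$ and return to Step 2.

Comments. 1) The calculation (3.2) works for any representation $\varphi(q,l)$ with a differentiable $\varphi$ and $\sigma=\partial\varphi/\partial q>0$. One takes $\sigma\tau=\partial\varphi/\partial l$ and replaces $x^TGx$ by $2q$. Thus $\psi$ can be computed from the model without knowing the minimizer.

2) For a quadratic function, $\psi=1$ gives the method of [5]. For a conic function one can take $\psi=(1,F)/l_0$.

**Theorem 3.1.** *Let $F\in\mathcal C_m$ with $m<n$. Then Algorithm 3.1 is a subspace method with memory $m$, and it generates the optimal iterates for all data.*

Proof. Consider the optimal iterates, with $x_i\ne0$, and put $Z_{i+1}=\sum_{j\le i}d_j\psi(x_j)^T/(g_j^Td_j)$. For $j\le i$, (3.1) applies to the pairs $(x_j,x_i)$ and $(x_j,x_{i+1})$. By (2.4),

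$$s_i=\sum_{j\le i}\frac{g_j^Ts_i}{g_j^Td_j}\,d_j=Z_{i+1}\big(\chi(x_{i+1})-\chi(x_i)\big).$$

With $M_i=\operatorname{range}Z_i$ we therefore have

$$x_{i+1}\in x_i+M_{i+1}\subset x_i+M_i+\operatorname{span}\{d_i\}\subset A_{i+1}.$$

Hence $x_{i+1}$ is the minimizer on each of these three flats, and induction completes the proof. □

## 4. THE METHOD FOR AN UNKNOWN MODEL

The next algorithm searches the subspace from which the limited memory BFGS method takes its direction; see [19], and the window methods in [12]. It is a subspace method with memory $2m$ and uses no model.

**Algorithm 4.1.**

Step 1: Choose $x_0$ and $H$. Set $i:=0$.

Step 2: Stop if $g_i=0$. Otherwise set $d_i:=Hg_i$.

Step 3: Set $M_i:=\operatorname{span}\{s_j,d_j:\max(0,i-m)\le j<i\}$.

Step 4: Minimize $F$ on $x_i+M_i+\operatorname{span}\{d_i\}$ to obtain $x_{i+1}$. Increase $i$ by one and return to Step 2.

Its analysis uses a duality between points and hyperplanes. A point $y\ne0$ is the minimizer on the hyperplane $\{x:\pi^Tx=1\}$ with $\pi=\pi(y)=g(y)/(g(y)^Ty)$. So $\pi(\cdot)$ is an analytic diffeomorphism of $X\setminus\{0\}$ onto the connected open set $\Omega$ of vectors whose hyperplane meets $X$. We denote its inverse by $y(\pi)$. For a flat $A$ of dimension $p$ with $0\notin A$, put

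$$Y(A)=\{y\in X:g(y)^T(x-y)=0\ \ \forall x\in A\},\qquad \Lambda(A)=\{\pi:\pi^Tx=1\ \ \forall x\in A\}.$$

The set $Y(A)$ contains $x(B)$ for every flat $B\supset A$. The map $\pi(\cdot)$ takes $Y(A)\setminus\{0\}$ onto $\Lambda(A)$, an affine subspace of dimension $n-p-1$. The correspondence $A\leftrightarrow\Lambda(A)$ reverses inclusions and is continuous in both directions. If $p\le n-2$, then $0$ is a limit point of $Y(A)\setminus\{0\}$, because a hyperplane containing $A$ can be turned towards the origin.

**Lemma 4.1.** *Let $A=A_p$ be a flat of dimension $p\le n-2$ with $0\notin A$, and let $\mathcal E$ be a space of functions of dimension $t$.*

(a) *Suppose that $\mathcal E$ consists of analytic functions on $A\cap X$ and $t\le p$. Then there are flats $A_p\supset\dots\supset A_{p-t}$, $\dim A_i=i$, such that no nonzero member of $\mathcal E$ vanishes at all of $x_{p-1},\dots,x_{p-t}$.*

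(b) *Suppose that $\mathcal E$ consists of restrictions to $Y(A)$ of analytic functions on $X$, and $t\le n-p-1$. Then there are flats $A_p\subset\dots\subset A_{p+t}$, $\dim A_i=i$, such that no nonzero member of $\mathcal E$ vanishes at all of $x_{p+1},\dots,x_{p+t}$.*

Proof. We use induction on $t$; the case $t=0$ is empty. In (b) we regard $\mathcal E$ as a space of analytic functions on $\Lambda(A)$. In both cases the underlying affine space has dimension at least $t$. Choose $t$ points at which evaluation is injective on $\mathcal E$, and a hyperplane of that affine space through them. Restriction of $\mathcal E$ to this hyperplane, and to all nearby ones, is injective. Call such hyperplanes good.

(a) Choose a good hyperplane $B$ of $A$ with $x(A)\notin B$, and put $z=x(B)$. For $z'\in A$ near $z$, the set $B'=\{x\in A:g(z')^T(x-z')=0\}$ is a hyperplane of $A$ near $B$, hence good, and $x(B')=z'$. By analyticity we can choose $z'$ so that some member of $\mathcal E$ is nonzero there. Apply the induction hypothesis to $B'$ and the members vanishing at $z'$.

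(b) The hyperplanes of $\Lambda(A)$ are the sets $\Lambda(B)$ with $B\supset A$, $\dim B=p+1$ and $0\notin B$. Choose a good one which does not contain $\pi(x(A))$. Then $z=x(B)$ differs from $x(A)$, so $z\notin A$. For $z'\in Y(A)$ near $z$, the flat $B'$ spanned by $A$ and $z'$ is near $B$, and $x(B')=z'$. Conclude as in (a). □

For a complete flag and $1\le k<n$, define

$$\Gamma_k=[g_0,\dots,g_{k-1}],\qquad R_k=\Gamma_k^T[s_k,\dots,s_{n-1}].$$

Let $\rho_k$ be the maximal rank of $R_k$ over all complete flags. Since $x_n=0$, the column space of $R_k$ is spanned by the vectors $\Gamma_k^Tx_i$, $k\le i<n$. Lemma 3.1 thus gives

$$\rho_k\le m\quad\text{if } F\in\mathcal C_m,\ m<n. \tag{4.1}$$

**Lemma 4.2.** *If $\rho_k<n-k$, then for almost all complete flags the first $\rho_k$ columns of $R_k$ span its column space.*

Proof. It suffices to find one flag for which these columns are independent. Take a flag with $\operatorname{rank}R_k=\rho_k$ and $0\notin A_{k-1}$, and keep $A_0,\dots,A_{k-1}$. The functions $y\mapsto g_j^Ty$, $j<k$, on $Y(A_{k-1})$ span a space which has a subspace $\mathcal E'$ of dimension $\rho_k$. They vanish at $0$, so $1\notin\mathcal E'$. Apply Lemma 4.1(b) to $\mathcal E'+\operatorname{span}\{1\}$. We obtain a continuation of the flag for which no nonzero member of $\mathcal E'$ is constant on $x_k,\dots,x_{k+\rho_k}$. This is the required independence. □

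**Theorem 4.1.** *Let $F\in\mathcal C_m$ or $n\le2m+1$. Then Algorithm 4.1 generates the optimal iterates for almost all data.*

Proof. We show that the optimal step $s_i$ lies in the search space. For $i\le m$ this space is $D_{i+1}$. Let $m<i<n$ and $k=i-m$. Then $m<n-k$. Moreover $\rho_k\le m$, since either $k\le m$ or (4.1) applies. By Lemmas 2.2 and 4.2, for almost all data there are numbers $\beta_j$ such that

$$\Gamma_k^T\Big(s_i-\sum_{j=k}^{i-1}\beta_js_j\Big)=0.$$

The vector in parentheses lies in $D_{i+1}$. By (2.4) it is a combination of $d_k,\dots,d_i$. □

## 5. RESTRICTIONS OF ANALYTIC FUNCTIONS TO FLATS

In this section $\mathcal E$ is any finite-dimensional space of analytic functions on $X$. We write $\mathcal E|A$ for the space of its restrictions to $A\cap X$, and $L(A)$ for the space of affine functions on $A$. Let $h(j)$ be the maximal dimension of $\mathcal E|A$ over flats of dimension $j$. We describe such flats by tuples of $j+1$ spanning points of $X$, and "almost all" refers to these tuples. The maximum $h(j)$ is attained for almost all flats.

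The bound $h(j+1)\le h(j)+1$ in the next lemma appears for holomorphic maps in [7]. We also need the structure behind it, so we give a direct proof.

**Lemma 5.1.** *Let $1\le j<n$, $h(j)\le2j$ and $h(j)<\dim\mathcal E$. Then $h(j+1)=h(j)+1$. For almost every flat $A$ of dimension $j$ there is a function $u_A\not\equiv0$ with $u_AL(A)\subset\mathcal E|A$. On any flat of dimension $j$, such a function is unique up to a constant factor.*

Proof. (a) Let $u$ and $u'$ be two such functions. The spaces $uL(A)$ and $u'L(A)$ have dimension $j+1$ and lie in a space of dimension at most $2j$. Hence $u\ell_1=u'\ell_1'$ and $u\ell_2=u'\ell_2'$ with linearly independent $\ell_1,\ell_2\in L(A)$ and some $\ell_1',\ell_2'\in L(A)$. It follows that $\ell_1\ell_2'=\ell_2\ell_1'$. After homogenization, unique factorization shows that $\ell_1'$ is a constant multiple of $\ell_1$. This proves uniqueness.

(b) Let the points $a_0,\dots,a_j$ span $A$, and let $a_0,\dots,a_{j+1}$ span $B$. For each $\nu\ge1$, consider the condition that $f|B$ vanishes on $A$ to order at least $\nu$. It is a linear system for $f\in\mathcal E$ whose coefficients are analytic in the points. For almost all tuples, all these systems have maximal rank, $\dim\mathcal E|A=h(j)$ and $\dim\mathcal E|B=h(j+1)$. Fix such a tuple. Every solution of one of the systems then extends analytically to solutions for nearby tuples.

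Let $K$ be the kernel of the restriction $\mathcal E|B\to\mathcal E|A$. Some nonzero $f\in\mathcal E$ vanishes on $A$, and $A$ can be enlarged through a point where $f\neq0$. So $\dim K=h(j+1)-h(j)\ge1$.

(c) Use affine coordinates $(z,\eta)$ on $B$ with $A=\{\eta=0\}$. Let $f|B=\eta^\nu w$ be a nonzero member of $K$, with $w(\cdot,0)\not\equiv0$. Given $\ell\in L(A)$, move $a_0,\dots,a_j$ inside $B$ to the graph $\eta=t\ell(z)$. By (b) there are $f_t\in\mathcal E$, analytic in $t$, with $f_0=f$ and

$$f_t|B=(\eta-t\ell(z))^\nu\,w_t(z,\eta).$$

Here $w_t$ is jointly analytic near $t=0$ and a point of $A\cap X$. Near that point, $(-t)^{-\nu}f_t|A$ tends to $\ell^\nu w(\cdot,0)$ as $t\to0$. The space $\mathcal E|A$ is finite-dimensional, so it contains this limit.

The powers $\ell^\nu$ span all polynomials of degree at most $\nu$. Hence $\binom{j+\nu}{\nu}\le2j$, which forces $\nu=1$, and $u_A=w(\cdot,0)$ has the required property. Finally, $f\mapsto(\partial f/\partial\eta)|A$ is injective on $K$, and by (a) its values are multiples of $u_A$. So $\dim K=1$. □

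**Lemma 5.2.** *Let $1\le p\le n-2$, $h(p)\le2p$ and $h(p)\le\dim\mathcal E-2$. Then $\mathcal E$ has a subspace $\mathcal N$ of codimension $h(p)-p-1$ with the following property. If the components of $\Phi$ form a basis of $\mathcal N$, there is an affine map $a\not\equiv0$ such that $\Phi(x)$ and $a(x)$ are linearly dependent for every $x\in X$.*

Proof. (a) Lemma 5.1 applies with $j=p$ and then with $j=p+1$. Call a flat $A$ of either dimension $j$ regular if $\dim\mathcal E|A=h(j)$ and $u_A$ exists. For a regular flat, the space

$$\mathcal N(A)=\{f\in\mathcal E:f|A\in u_AL(A)\}$$

has codimension $h(j)-j-1=h(p)-p-1$.

Let $A\subset B$ be regular, of dimensions $p$ and $p+1$. The restriction $\mathcal E|B\to\mathcal E|A$ has a one-dimensional kernel, which cannot contain $u_BL(B)$. So $u_B|A\not\equiv0$, and by uniqueness it is a multiple of $u_A$. Hence $\mathcal N(B)\subset\mathcal N(A)$, and the two spaces are equal.

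For almost every sequence of $2p+2$ points, any $p+1$ or $p+2$ consecutive points span a regular flat. Passing along the sequence, we see that its two halves give the same space $\mathcal N(A)$. By Fubini's theorem, there is one space $\mathcal N$ which equals $\mathcal N(A)$ for almost all flats of dimension $p$, and hence also for almost all flats of dimension $p+1$.

(b) By Fubini's theorem again, choose $b\in X$ with $\Phi(b)\ne0$ such that $\mathcal N(B)=\mathcal N$ for almost all flats $B\ni b$ of dimension $p+1$. On such a flat, $\Phi=u_Ba_B$, where $a_B$ is affine and its components span $L(B)$. Normalize $u_B(b)=1$, let $\omega_B$ be the derivative of $u_B$ at $b$, and expand

$$\Phi(b+v)=\Phi_0+\Phi_1v+\Phi_2(v)+O(\|v\|^3).$$

Let a bar denote reduction modulo $\Phi_0$. Comparing terms of first and second order, for $v$ parallel to $B$, gives

$$a_B(b+v)=\Phi_0+\Phi_1v-\omega_B(v)\Phi_0,\qquad \bar\Phi_2(v)=\omega_B(v)\,\bar\Phi_1v. \tag{5.1}$$

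Since the components of $a_B$ span $L(B)$, the map $\bar\Phi_1$ is injective on the direction space of $B$. In particular its rank is at least two.

These flats cover almost all of $X$, so $\bar\Phi_2(v)$ and $\bar\Phi_1v$ are linearly dependent for every $v$. Two independent components $\ell_1,\ell_2$ of $\bar\Phi_1$ and the corresponding components $q_1,q_2$ of $\bar\Phi_2$ satisfy $q_1\ell_2=q_2\ell_1$. Hence $q_1=\omega\ell_1$ for a linear form $\omega$ on $R^n$, and so $\bar\Phi_2(v)=\omega(v)\bar\Phi_1v$. By (5.1), $\omega_B$ is the restriction of $\omega$. Thus $a_B$ is the restriction of the single affine map $a(b+v)=\Phi_0+\Phi_1v-\omega(v)\Phi_0$. The vectors $\Phi$ and $a$ are dependent almost everywhere, hence everywhere. □

## 6. NECESSITY OF THE EXTENDED CONIC FORM

We first show that a subspace method cannot terminate in $n$ steps by making up later for an earlier loss.

**Lemma 6.1.** *If a subspace method gives $x_n=0$ for all data in an open set, then its iterates are optimal for all data in that set.*

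Proof. We prove the following statement by downward induction on $j$: for all data in the set, if $g_0,\dots,g_{j-1}$ are linearly independent, then $g_j\perp D_j$. It holds for $j=n$. Let $1\le j<n$, assume it for $j+1$, and let $g_0,\dots,g_{j-1}$ be independent.

(a) Suppose that $g_0,\dots,g_j$ are independent. Write $g_j=\gamma+\delta$, where $\gamma\in\operatorname{span}\{g_0,\dots,g_{j-1}\}$ and $0\ne\delta\perp D_j$. For small $\lambda$, put

$$H_\lambda=H+\lambda\,\frac{H\delta\delta^TH}{\delta^TH\delta}.$$

This leaves $d_0,\dots,d_{j-1}$ unchanged, hence also $x_0,\dots,x_j$ and $M_j$. The vector $d_j$ becomes $H\gamma+(1+\lambda)H\delta$. So $A_{j+1}$ does not depend on $\lambda$, and by the induction hypothesis neither does $x_{j+1}$. Thus

$$s_j=v_\lambda+\alpha_\lambda\big(H\gamma+(1+\lambda)H\delta\big),\qquad v_\lambda\in M_j.$$

Here $\alpha_0\ne0$, because $x_j$ is already the minimizer on $x_j+M_j$. As $H\delta\notin D_j$, we have $\alpha_\lambda=\alpha_0/(1+\lambda)$. Comparing two values of $\lambda$ gives $H\gamma\in M_j$. Therefore $0=g_j^TH\gamma=\gamma^TH\gamma$, so $g_j=\delta\perp D_j$.

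(b) Suppose that $g_j$ depends on the earlier gradients. Choose $v\ne0$ orthogonal to $g_0,\dots,g_{j-1}$. Then $v\notin D_j$. Choose $b$ with $b^Tg_i=0$ for $i<j-1$ and $b^Tg_{j-1}=1$. Replace $H$ by $H+\varepsilon(vb^T+bv^T)$. This leaves $d_0,\dots,d_{j-2}$ unchanged and adds $\varepsilon v$ to $d_{j-1}$. The new point $x_j(\varepsilon)$ is the minimizer on

$$B_\varepsilon=x_{j-1}+M_{j-1}+\operatorname{span}\{d_{j-1}+\varepsilon v\},$$

and it is continuous in $\varepsilon$.

Suppose that $v^Tg_j(\varepsilon)=0$ for some $\varepsilon\ne0$. Then $x_j(\varepsilon)$ and $x_j(0)$ are both stationary on $B_0+\operatorname{span}\{v\}$. So they coincide and lie in $B_0\cap B_\varepsilon=x_{j-1}+M_{j-1}$. This contradicts $F(x_j)<F(x_{j-1})$. Hence (a) applies for all small $\varepsilon\ne0$, and letting $\varepsilon\to0$ gives $g_j\perp D_j$.

Finally, the gradients at nonzero optimal iterates are independent by (2.4). Upward induction now shows that all iterates are optimal. □

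For a flat $A$ with $0\notin A$, put $U(A)=\operatorname{span}g(A\cap X)$ and $W(A)=\operatorname{span}Y(A)$.

**Lemma 6.2.** *Let $1\le m<k<n-m$ and $\rho_k\le m$. Then every flat $A$ of dimension $p=k-1$ with $0\notin A$ satisfies*

$$\dim U(A)+\dim W(A)\le n+m,\qquad \dim W(A)\ge n-p. \tag{6.1}$$

Proof. Suppose that the first inequality fails. Then the inner product has rank at least $m+1$ on $U(A)\times W(A)$. So the functions $x\mapsto g(x)^Tw$, $w\in W(A)$, form a space of dimension at least $m+1$ on $A\cap X$. The function with $w=x(A)$ is nonzero at $x_p=x(A)$. Apply Lemma 4.1(a) to an $m$-dimensional space of those which vanish at $x_p$. We obtain a flag $A_0\subset\dots\subset A_p=A$ such that the functions $y\mapsto g_j^Ty$, $j\le p$, span a space of dimension at least $m+1$ on $Y(A)$. Since $m+1\le n-p-1$, Lemma 4.1(b) continues this flag so that $\operatorname{rank}R_k\ge m+1$. This is a contradiction.

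If the second inequality fails, some $\gamma\ne0$ is orthogonal to $W(A)$ and to the direction space of $A$. As $x(A)\in W(A)$, it is orthogonal to all points of $A$. So $\pi+\gamma\in\Lambda(A)$ for $\pi\in\Lambda(A)$. The points $y(\pi)$ and $y(\pi+\gamma)$ are orthogonal to $\gamma$, hence each lies in both corresponding hyperplanes. Each then minimizes $F$ on their intersection, contrary to the injectivity of $y(\cdot)$. □

**Theorem 6.1.** *Let $F$ be admissible. If $\rho_k\le m$ for some $k$ with $1\le m<k<n-m$, then $F\in\mathcal C_m$.*

Proof. Put $p=k-1$, so that $m\le p\le n-m-2$.

(a) The space $\mathcal E=\{v^Tg:v\in R^n\}$ has dimension $n$, and $\dim\mathcal E|A=\dim U(A)$. By (6.1),

$$h(p)\le p+m\le\min(2p,\,n-2).$$

Lemma 5.2 yields a subspace of $R^n$, of codimension $h(p)-p-1\le m-1$, which satisfies condition (b) of Lemma 2.1. Let $\sigma$ be the function given by that lemma. Put

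$$N=\{v:v^Tg(x)=\sigma(x)\,v^TGx\ \ \forall x\in X\},\qquad r=\operatorname{codim}N.$$

Then $r\le m-1$, $F\in\mathcal C_{2r+1}$, and

$$h(p)\ge p+1+r. \tag{6.2}$$

(b) For $v\in R^n$ define an analytic function on $\Omega$ by

$$f_v(\pi)=\frac{\sigma(y)\,v^TGy}{g(y)^Ty},\qquad y=y(\pi).$$

Let $N'$ be the space of those $v$ for which $f_v$ is affine, and let $r'$ be its codimension. For $v\in N$ we have $f_v=v^T\pi$, so $N\subset N'$. If $f_v=v'^T\pi+\beta$, then $\sigma v^TGy=v'^Tg+\beta g^Ty$ on $X$, and the first order terms at $0$ give $v'=v$. So $v\mapsto\beta$ is a linear form on $N'$ with kernel $N$. Consequently, either $r'=r$, or $r'=r-1$ and there is $z\in N'$ with

$$g(y)^T(z-y)=\sigma(y)\,z^TGy\quad\text{for all } y\in X. \tag{6.3}$$

(c) The dimension of $W(A)$ equals the dimension of the space of restrictions of the $f_v$ to $\Lambda(A)$. Consider flats $A$ of dimension $p$, with direction space $D$, such that

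$$0\notin A,\qquad \dim U(A)=h(p),\qquad N+D=R^n. \tag{6.4}$$

These conditions are open, and they hold almost everywhere since $r\le p$. The set $\Lambda(A)$ is a hyperplane of $D^\perp$ which misses the origin. Hence the functions $f_v=v^T\pi$, $v\in N$, restrict to all affine functions on $\Lambda(A)$. These form a space of dimension $n-p$.

Fix a flat $A^0$ satisfying (6.4), a point $\pi_0\in\Lambda(A^0)$, and a complement $V$ of $N'$. Subtract from each $f_v$, $v\in V$, its first order Taylor polynomial at $\pi_0$. The remainders form an $r'$-dimensional space of analytic functions on the connected set $\Omega$. So there are points $\pi_1,\dots,\pi_{r'}$, arbitrarily near any prescribed points, such that no nonzero remainder vanishes at all of them.

Since $r'<n-p-1$, we may prescribe points of $\Lambda(A^0)$ which, together with $\pi_0$, are affinely independent. Then $\pi_0,\dots,\pi_{r'}\in\Lambda(A)$ for some flat $A$ near $A^0$, which still satisfies (6.4). No $f_v$ with $0\ne v\in V$ is affine on $\Lambda(A)$, since its remainder would vanish there. Thus $\dim W(A)\ge n-p+r'$. Together with (6.1) and (6.2), this gives

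$$r+r'+1\le m. \tag{6.5}$$

(d) If $r'=r$, then $F\in\mathcal C_{2r+1}\subset\mathcal C_m$. Let $r'=r-1$, and suppose that $y=z+v\in X$ with $v\in N$. The left side of (6.3) equals $-\sigma v^TGy$, so $y^TGy=0$. Thus $X\cap(z+N)\subset\{0\}$. This intersection is open in $z+N$, so it is empty.

By the separation theorem, there is $l_0=1+c^Tx$ which is positive on $X$ and zero on $z+N$. Then $c\perp N$ and $c^Tz=-1$. For the corresponding collinear scaling, (2.2) and (6.3) give

$$\bar g(w)^Tv=l_0^2\,\sigma\,v^TGw$$

both for $v\in N$ and for $v=z$, hence for all $v\in N'$. By Lemma 2.1, $\bar F\in\mathcal C_{2r'+1}$. So $F\in\mathcal C_{2r'+2}$, and $2r'+2\le m$ by (6.5). □

**Theorem 6.2.** *Let $F$ be admissible, $m\ge1$ and $n\ge2m+2$. The following statements are equivalent.*

(i) *$F$ is extended conic of order $m$.*

(ii) *Some subspace method with memory $m$ finds the minimizer within $n$ steps for all data $(x_0,H)$.*

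(iii) *Some subspace method with memory $m$ does so for all data in a nonempty open set.*

(iv) *Algorithm 4.1 with parameter $m$ does so for almost all data.*

(v) *Algorithm 4.1 with parameter $m$ does so for a set of data of positive measure.*

Proof. Theorems 3.1 and 4.1 show that (i) implies (ii) and (iv), which imply (iii) and (v), respectively. Put $k=m+1$. By Theorem 6.1, it remains to deduce $\rho_k\le m$ from (iii) and from (v).

Assume (iii). By Lemmas 6.1 and 2.2, there are data for which the iterates are optimal, the flag is complete and $\operatorname{rank}R_k=\rho_k$. For $i\ge k$, (2.3) gives $s_i\in M_k+\operatorname{span}\{d_k,\dots,d_i\}$. By (2.4), the columns of $R_k$ lie in $\Gamma_k^TM_k$. So $\rho_k\le m$.

Assume (v). Suppose that $x_0,\dots,x_i$ are analytic on an open set of data with null complement. On each component, the vectors spanning the search space have maximal rank outside a closed null set, and there $x_{i+1}$ is analytic. By induction, $x_n$ is analytic on an open set with null complement. By (v) it vanishes on a whole component.

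As before, we obtain data with optimal iterates, a complete flag and $\operatorname{rank}R_k=\rho_k$. For $i\ge k+m$, the step $s_i$ is a combination of $s_{i-m},\dots,s_{i-1}$ and of vectors $d_j$ with $j\ge k$. So each column of $R_k$ after the $m$-th is a combination of the preceding $m$ columns. Again $\rho_k\le m$. □

Comments. 1) Two quadratic functions are in general too many. Let

$$F=x^TG_1x+(x^TG_2x)^2, \tag{6.6}$$

where $G_1,G_2$ are positive definite and $G_1^{-1}G_2$ has distinct eigenvalues. Suppose that $F\in\mathcal C_m$ with $m<n$. Then Lemma 2.1(c) holds with $r=\lfloor m/2\rfloor$, so $PG_2x$ is a multiple of $PG_1x$ for every $x$. This gives $PG_2=\lambda PG_1$, and $\lambda$ is a multiple eigenvalue. Hence $F\notin\mathcal C_m$ for all $m<n$.

2) The bound $n\ge2m+2$ is sharp for (iv) and (v). For $n=2m+1$, they hold for the function (6.6) by Theorem 4.1.

3) Analyticity cannot be replaced by infinite differentiability. On the ball $\|x\|<1.1$, take $F=\|x\|^2+\varepsilon\sum_i\beta(\|x-e_i\|^2)$. Here the $e_i$ are the unit vectors, $\beta$ is a smooth bump at $0$ with small support, and $\varepsilon>0$ is sufficiently small. Every optimal iterate $y$ satisfies $g(y)^T(x_0-y)=0$. It can therefore lie in the $i$-th bump only if $e_i^Tx_0$ is close to $1$, which happens for at most one $i$. Each run thus sees a function of $\|x\|^2$ and one $e_i^Tx$, and Algorithm 3.1 gives (ii) with $m=3$. But Lemma 2.1(b) would force $a(x)$ to be parallel to $Px$, and then $Pe_i=0$ for all $i$. So (i) fails.

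4) The converse concerns $n$ perfect searches of the form (2.3) and an open, or positive measure, set of data. It says nothing about one fixed preconditioner, imperfect searches or a larger number of steps. The algorithms of [13], which first determine the gradient of $l$ and then project along it, are not themselves of the form (2.3).

## 7. FURTHER EXTENSION

A subspace method stores linear combinations of preconditioned gradients. We now allow the past to be encoded by arbitrary locally Lipschitz maps, and ask for the optimal iterates.

For $x_0\in X$ and a nonsingular matrix $T$, let $\xi_0=0,\xi_1,\dots,\xi_n$ be the optimal iterates for $F_T(\xi)=F(x_0+T\xi)$, with the unit matrix as preconditioner. Consider locally Lipschitz maps $\Psi_i:R^S\times R^n\times R^b\to R^S$ and $\Xi_i:R^S\to R^n$, which may depend on $F$. We say that they *generate the optimal iterates* if, for every $x_0$ and $T$, there are $z_0\in R^S$ and $\theta_i\in R^b$ such that

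$$z_{i+1}=\Psi_i\big(z_i,\nabla F_T(\xi_i),\theta_i\big),\qquad \xi_i=\Xi_i(z_i). \tag{7.1}$$

Thus $S$ numbers are stored. The $b$ numbers in $\theta_i$ may carry function values, results of searches or any other advice. Algorithm 3.1 has this form with $S=(m+1)n$ and $b=2m$.

**Theorem 7.1.** *Let $F$ be admissible, let $k=\lfloor n/2\rfloor$ and $1\le m<k$. Suppose that a recurrence (7.1) generates the optimal iterates and*

$$S+b(n-k)<(m+1)k-\tfrac12(m+1)(m+2). \tag{7.2}$$

*Then $F\in\mathcal C_m$.*

Proof. Suppose not. By Theorem 6.1 and Lemma 2.2, there are data with $\operatorname{rank}R_k\ge m+1$. Choose $T$ with $TT^T=H$. The gradients $\nabla F_T(\xi_i)=T^Tg_i$ are mutually orthogonal. Let $V$ be the span of the first $k$ of them. Since $(T^Tg_j)^T(\xi_{i+1}-\xi_i)=g_j^Ts_i$, the orthogonal projections of $\xi_k,\dots,\xi_n$ onto $V$ span a space of dimension $t$ with $m+1\le t\le k$.

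Let $O$ be an orthogonal matrix which is the identity on $V^\perp$. Replacing $T$ by $TO^T$ turns the iterates into $O\xi_i$ and leaves the gradients with $i\ge k$ unchanged. As $O$ varies, the tuples $(O\xi_k,\dots,O\xi_n)$ fill a Stiefel manifold of dimension $tk-t(t+1)/2$. This is at least the right side of (7.2).

By (7.1), all these tuples are values of one locally Lipschitz map of $(z_k,\theta_k,\dots,\theta_{n-1})\in R^{S+b(n-k)}$. Such a map does not increase Hausdorff dimension, so (7.2) is impossible. □

In particular, fix $c\ge1$ and $b$, and let $n$ be sufficiently large in terms of these two numbers. Then the optimal iterates of an admissible function can be generated with $cn$ stored numbers only if the function is extended conic of order $\lfloor2c+b\rfloor$. For the function (6.6) and $n\ge4$, the choice $m=k-1$ gives $S+b(n-k)\ge k(k-1)/2$. For fixed $b$, storage of order $n^2$ is then necessary.
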